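# A strongly polynomial relaxation method for horizontal linear complementarity problems with column $H_+$-pairs, and its nonlinear extension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two $n\times n$ matrices form a column $H_+$-pair if every matrix obtained by taking each column from one or the other is an $H_+$-matrix. For such pairs we give a modulus-based relaxation method that solves the horizontal linear complementarity problem exactly, in at most $n+1$ iterations and $O(n^3)$ arithmetic operations. In particular, the equation $x-C|x|=b$ with $\rho(|C|)<1$ is solvable in strongly polynomial time. Suppose next that a continuous, componentwise, monotone nonlinear term is present and that a diagonal dominance weight is known. Then the residual can be halved with $O(n)$ iterations and $O(n)$ scalar equations. These bounds involve no contraction factor or Lipschitz constant. The dominance threshold is sharp: the linear problem remains strongly polynomial under weak column diagonal dominance, and its solvability is NP-complete once dominance may fail by any fixed factor.

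**Keywords:** horizontal complementarity problem; modulus-based method; relaxation; strongly polynomial algorithm

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. The horizontal nonlinear complementarity problem (HNCP) asks for $z,r\in\mathbb R^n$ with
$$Az+q+\phi(z,r)=Br,\qquad \min\{z,r\}=0. \tag{1.1}$$
For $\phi=0$ it is the horizontal linear complementarity problem (HLCP). If also $B=I$, it is the linear complementarity problem (LCP).

Such problems occur in lubrication with cavitation [2]. The modulus-based matrix splitting (MMS) method of Bai [3] was extended to them by Mezzadri and Galligani [4, 5]. Tian, Liu, Zheng and Lu [1] added a relaxation step, widened the convergence conditions, and asked how the relaxation parameter should be selected. These analyses give a contraction factor that may be arbitrarily close to one. We ask whether the splittings and relaxation parameters can be selected so that this factor drops out of the cost altogether.

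For the LCP with an $H_+$-matrix, Pang and Chandrasekaran [6] gave an $n$-pivot algorithm. It rests on an *$n$-step vector*, a direction of change in $q$ along which all variables move monotonically. Morris and Lawrence [7] characterized the $P$-matrices having such a vector. Horizontal problems with entries of both signs need not have one; see Example 5.17.

Even for the special case $x-C|x|=b$ with $\rho(|C|)<1$, we know of no earlier strongly polynomial algorithm. Linear programming gives a weakly polynomial one [8]. Signed Gaussian elimination works when $\|C\|_\infty<1/2$ and in some structured cases [9]. Chen and Xia [10] recently obtained a bound of $n\,2^{1+4s/(1-s)^2}$ sign flips when $\|C\|_\infty\le s<1$. For column diagonally dominant HLCPs, splitting methods are known to converge [11], and the new algorithm of Chen and Daskalakis [12] for $\ell_1$-contractions applies. Its cost is polynomial in $n$ and the required number of digits, and it solves a sequence of linear programs.

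The main results are as follows.

- For a column $H_+$-pair, the HLCP is solved exactly in at most $n+1$ relaxation steps and $O(n^3)$ operations (Corollary 3.10).
- After a linear program independent of $q$, the same holds whenever some left preconditioner produces such a pair. Weak column dominance still gives strongly polynomial time, and any fixed violation of it gives NP-completeness (Theorem 3.11).
- For componentwise monotone nonlinear terms and a known dominance weight, the residual is halved in $O(n)$ steps and $O(n)$ scalar equations (Theorem 4.14). Under the stronger matrix hypotheses of [1], one evaluation of $\phi$ halves an error bound (Theorem 4.15).

The method combines two classical devices. One is Katzenelson's step rule for piecewise linear equations [13]. The other is to double the unknowns to obtain a monotone system, as for monotonically decomposable operators [14] and in Gremban's reduction [15]. What is new is their combination, and the resulting bound for horizontal problems with arbitrary signs.

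We use the following notation. Let $e=(1,\dots,1)^T$, $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$, and $\|x\|_v=v^T|x|$ for $v>0$. Inequalities are componentwise. Write $A=D_A-C_A$, where $D_A$ is the diagonal part of $A$, and $\langle A\rangle=|D_A|-|C_A|$. A $Z$-matrix has $C_A\ge0$. It is a nonsingular $M$-matrix if moreover $A^{-1}\ge0$. An $H_+$-matrix has a positive diagonal and $\langle A\rangle$ is a nonsingular $M$-matrix. A *column representative* of $(A,B)$ takes each column from the corresponding column of $A$ or of $B$ [16]. We call $(A,B)$ a *column $H_+$-pair* if all its column representatives are $H_+$-matrices.

Section 2 describes the method and Section 3 analyzes it. Section 4 selects piecewise linear models for the nonlinear term. Section 5 gives examples, and Section 6 concludes.

## 2. The relaxation method

With $z=x_+$ and $r=x_-$, problem (1.1) becomes
$$F(x):=Ax_+-Bx_-+q+\phi(x_+,x_-)=0. \tag{2.1}$$
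For splittings $A=M_A-N_A$, $B=M_B-N_B$ and parameters $\gamma=2$, $\Omega=I$, the method of [1] reads as follows.

**Method 2.1.** [1] **RMMS**

1) Solve $\frac12(M_A+M_B)\big(x^{(k+\frac12)}-x^{(k)}\big)=-F(x^{(k)})$.
2) Set $x^{(k+1)}=\lambda^{(k)}x^{(k+\frac12)}+(1-\lambda^{(k)})x^{(k)}$ and repeat.

We state the new method for a class of maps that includes the models needed in Section 4. Call $F$ *separable piecewise linear* (SPL) if
$$F_i(x)=q_i+\sum_{j=1}^n f_{ij}(x_j),$$
where the $f_{ij}$ are continuous and are affine between consecutive points of a set $Z_j\subset\mathbb R$, and beyond its extreme points. Each $Z_j$ is given in increasing order and has finitely many points in any bounded interval. The pairs $(j,\beta)$ with $\beta\in Z_j$ are the *breakpoints*. We assume that some $v>0$ satisfies
$$v_jf_{jj}'(t)-\sum_{i\ne j}v_i|f'_{ij}(t)|\ge1\qquad\text{for all } j \text{ and } t\notin Z_j. \tag{2.2}$$
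The method does not use $v$.

Collect the increasing parts of the off-diagonal terms in
$$H_i(x)=\sum_{j\ne i}\int_0^{x_j}\max\{f_{ij}'(t),0\}\,dt.$$
Replace $x$ by two vectors $u$ and $l$, put $w=(u,-l)\in\mathbb R^{2n}$, and define the *doubled map*
$$G(w)=\begin{pmatrix}F(u)-H(u)+H(l)\\-F(l)+H(l)-H(u)\end{pmatrix}. \tag{2.3}$$
It is SPL, with breakpoint sets $Z_j$ for $w_j$ and $-Z_j$ for $w_{n+j}$.

**Method 2.2. Doubled relaxation**

1) Given $w^{(1)}$ and a target $g$ with $g\le G(w^{(1)})$ (descending case) or $g\ge G(w^{(1)})$ (ascending case), set $k=1$.
2) Let $J^{(k)}$ be the matrix of left partial derivatives of $G$ at $w^{(k)}$. In the ascending case use right derivatives.
3) Solve $J^{(k)}\big(w^{(k+\frac12)}-w^{(k)}\big)=g-G(w^{(k)})$.
4) Set $w^{(k+1)}=\lambda^{(k)}w^{(k+\frac12)}+(1-\lambda^{(k)})w^{(k)}$. Here $\lambda^{(k)}$ is the largest number in $(0,1]$ such that, for every $i$, no breakpoint of the $i$th variable lies strictly between $w_i^{(k)}$ and $w_i^{(k+1)}$.
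5) If $\lambda^{(k)}=1$, output $w^{(k+1)}$. Otherwise set $k=k+1$ and go to Step 2.

**Remark 2.3.** For the HLCP, $Z_j=\{0\}$. Let $A^+$ and $B^+$ contain the positive off-diagonal entries of $A$ and $B$, with zeros elsewhere. Then $G(w)=\mathcal Aw_+-\mathcal Bw_-+c$, where
$$\mathcal A=\begin{pmatrix}A-A^+&-B^+\\-A^+&B-B^+\end{pmatrix},\quad \mathcal B=\begin{pmatrix}B-B^+&-A^+\\-B^+&A-A^+\end{pmatrix},\quad c=\begin{pmatrix}q\\-q\end{pmatrix}.$$
For $g=0$, Method 2.2 is therefore Method 2.1 applied to this HLCP of order $2n$, with $M_{\mathcal A}=M_{\mathcal B}=J^{(k)}$. The doubled pair has twice as many nonzero entries as $(A,B)$.

## 3. Convergence analysis

**Lemma 3.4.** [17] *A $Z$-matrix $K$ is a nonsingular $M$-matrix if and only if $Kd>0$ for some $d>0$, and if and only if $v^TK>0$ for some $v>0$.*

The equivalence in the next lemma is known from the theory of switched positive systems [18]. We include a short proof.

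**Lemma 3.5.** *Let $A,B$ have positive diagonals. They form a column $H_+$-pair if and only if some $v>0$ satisfies*
$$v^T\langle A\rangle\ge e^T,\qquad v^T\langle B\rangle\ge e^T. \tag{3.1}$$
*In that case, let $F(x)=Ax_+-Bx_-+q+\varphi(x)$, where each $\varphi_i$ is a nondecreasing function of $x_i$. Then*
$$\|x-x'\|_1\le\|F(x)-F(x')\|_v. \tag{3.2}$$

*Proof.* Sufficiency follows from Lemma 3.4. For necessity, choose a representative $C$ maximizing $e^T\langle C\rangle^{-1}e$, and put $v^T=e^T\langle C\rangle^{-1}>0$. If (3.1) fails in column $j$, exchanging that column gives a representative $C'$ with $v^T\langle C'\rangle=e^T-\alpha e_j^T$, where $\alpha>0$. Then
$$e^T\langle C'\rangle^{-1}e=v^Te+\alpha e_j^T\langle C'\rangle^{-1}e>v^Te,$$
contradicting maximality.

Next, $F(x)-F(x')=E(x-x')$, where column $j$ of $E$ is a convex combination of the $j$th columns of $A$ and $B$, plus a nonnegative multiple of $e_j$. Thus $v^T\langle E\rangle\ge e^T$. Since $|Ey|\ge\langle E\rangle|y|$ for all $y$, (3.2) follows. □

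We now check that the problems of [1] belong to this class. There $\Psi_r$ is a nonnegative diagonal bound for $\partial\phi/\partial r$, and $\Omega$ is a positive diagonal matrix. The hypotheses of [1, Theorem 3.8] give those of the next lemma; see (3.2), (3.4) and (3.13) in [1].

**Lemma 3.6.** *Let $A$ have a positive diagonal, let $\langle M_A\rangle-|N_A|$ be a nonsingular $M$-matrix, and let $|C_{M_A}|\ge|C_{M_B}|\Omega$ and $|N_A|\ge|N_B|\Omega$. Put $\Delta=(D_{M_B}-\Psi_r)\Omega$ and assume either*

(I) *$\Delta\ge D_{M_A}$, or*

(II) *$\Delta\le D_{M_A}$ and $(\Delta-|C_{M_A}|-|N_A|)d>0$ for some $d>0$.*

*Then $\tilde B=B-\Psi_r$ has a positive diagonal, and there is a nonsingular $M$-matrix $K$ with*
$$\langle A\rangle\ge K,\qquad\langle\tilde B\rangle\Omega\ge K. \tag{3.3}$$
*In particular, $(A,\tilde B)$ is a column $H_+$-pair.*

*Proof.* Each diagonal entry of $M_A$ exceeds that of $N_A$ in modulus, and $A$ has a positive diagonal. Hence $M_A$ has a positive diagonal. Put
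$$K=\min\{D_{M_A},\Delta\}-|C_{M_A}|-|N_A|.$$
It is a nonsingular $M$-matrix in both cases. The diagonal entries of $A$ and $\tilde B\Omega$ are at least $K_{ii}>0$, and their off-diagonal entries have modulus at most $-K_{ij}$. This proves (3.3). A positive multiple of $K^{-T}e$ satisfies (3.1) for $(A,\tilde B)$. □

**Lemma 3.7.** *Let $F$ be SPL and satisfy (2.2), and put $\hat v=(v,v)$. Every matrix whose $i$th column is a one-sided value of $\partial G/\partial w_i$, for each $i$, is a nonsingular $M$-matrix. Moreover:*

(a) *If $G(w)\ge G(w')$, then $w\ge w'$ and $e^T(w-w')\le\hat v^T(G(w)-G(w'))$. If $G(w)>G(w')$, then $w>w'$.*

(b) *$G(w)=0$ if and only if $w=(x,-x)$ with $F(x)=0$.*

*Proof.* The column belonging to $u_j$ has diagonal entry $f_{jj}'(u_j)$. For $i\ne j$ it has $-(f_{ij}'(u_j))_-$ in row $i$ and $-(f_{ij}'(u_j))_+$ in row $n+i$. Its entry in row $n+j$ is zero. The column belonging to $-l_j$ has the same form, evaluated at $l_j$ and with the two blocks interchanged. So any such matrix $J$ is a $Z$-matrix, and (2.2) gives $\hat v^TJ\ge e^T$. Lemma 3.4 applies.

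By separability, $G(w)-G(w')=\bar J(w-w')$, where each column of $\bar J$ is an average of such columns. Thus $\bar J$ is a $Z$-matrix with $\hat v^T\bar J\ge e^T$. Its inverse is nonnegative and has no zero row. This proves (a), and shows that $G$ is injective.

Interchanging $u$ and $l$ in (2.3) changes $(G_1,G_2)$ into $(-G_2,-G_1)$. By injectivity, a zero of $G$ must have $u=l$. Finally, $G(x,-x)=(F(x),-F(x))$, which proves (b). □

**Lemma 3.8.** *Under the same assumptions, the iterates of Method 2.2 are monotone and*
$$G(w^{(k+1)})-g=(1-\lambda^{(k)})\big(G(w^{(k)})-g\big). \tag{3.4}$$
*In each iteration other than the last, some component arrives at a breakpoint that it has not occupied before. The method terminates with $G(w)=g$.*

*Proof.* We treat the descending case; the other is symmetric. If $G(w^{(k)})\ge g$, then $(J^{(k)})^{-1}\ge0$ gives $w^{(k+\frac12)}\le w^{(k)}$. By Step 4, $G$ is affine with matrix $J^{(k)}$ on the segment from $w^{(k)}$ to $w^{(k+1)}$. This gives (3.4) and $G(w^{(k+1)})\ge g$, so the argument continues by induction.

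If $\lambda^{(k)}<1$, some component has decreased strictly and stopped at a breakpoint. By monotonicity it has not been there before. Lemma 3.7(a) gives
$$e^T(w^{(1)}-w^{(k)})\le\hat v^T\big(G(w^{(1)})-g\big).$$
The iterates are therefore bounded, and only finitely many breakpoints can be reached. □

Suppose that $F$ has finitely many breakpoints. Above all breakpoints, $G(w)=J_\infty w+c$ with $J_\infty^{-1}e>0$. The *standard start* is
$$w^{(1)}=J_\infty^{-1}(\tau e-c),\qquad g=0,$$
where $\tau>0$ is large enough to put $w^{(1)}$ above all breakpoints. For the HLCP, $J_\infty=\mathcal A$ and $\tau=1+\|q\|_\infty$ suffices.

**Theorem 3.9.** *Let $F$ be SPL with $m$ breakpoints and satisfy (2.2). Then $F$ has a unique zero $x^*$. From the standard start, Method 2.2 outputs $(x^*,-x^*)$ after at most $m+1$ iterations, using $O(n^3+mn^2)$ arithmetic operations and comparisons. The boxes $[l^{(k)},u^{(k)}]$ are nested and contain $x^*$.*

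*Proof.* By Lemma 3.8 the method finds a zero of $G$. By Lemma 3.7 it has the form $(x^*,-x^*)$, and $x^*$ is the only zero of $F$.

By (3.4), every iterate before the output satisfies $G(w^{(k)})=t_ke$ with $t_k>0$. Lemma 3.7(a) gives
$$l^{(k)}<x^*<u^{(k)}. \tag{3.5}$$
The boxes are nested because $w^{(k)}$ decreases.

In each iteration other than the last, $u_j$ or $l_j$ arrives at some $\beta\in Z_j$. By (3.5), $u_j$ can do so only if $\beta>x_j^*$, and $l_j$ only if $\beta<x_j^*$. Each of the $m$ breakpoints of $F$ therefore accounts for at most one such arrival. This bounds the number of iterations by $m+1$.

A column of $J^{(k)}$ changes only at an arrival, so there are at most $m$ column exchanges. Compute $J_\infty^{-1}$ once, and update the inverse by the Sherman–Morrison formula, one column at a time. All intermediate matrices are nonsingular by Lemma 3.7. Each update and each iteration costs $O(n^2)$. □

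**Corollary 3.10.** *If $(A,B)$ is a column $H_+$-pair, Method 2.2 solves the HLCP in at most $n+1$ iterations and $O(n^3)$ operations, and is strongly polynomial. The same holds for $x-C|x|=b$ when $\rho(|C|)<1$.*

*Proof.* For the HLCP, (2.2) is (3.1) and $m=n$. It remains to bound the sizes of the numbers for rational data. With $J=J^{(k)}$ we have $w^{(k)}=J^{-1}(t_ke-c)$ and
$$t_{k+1}=\max\left(\{0\}\cup\left\{\frac{(J^{-1}c)_i}{(J^{-1}e)_i}: w_i^{(k)}>0\right\}\right),\qquad\lambda^{(k)}=1-\frac{t_{k+1}}{t_k}. \tag{3.6}$$
Every $J$ is a column representative of $(\mathcal A,\mathcal B)$. By Cramer's rule, these numbers and the entries of $J^{-1}$ have polynomial size. The first inversion is strongly polynomial [19].

The absolute value equation is (2.1) with $A=I-C$, $B=I+C$, $q=-b$ and $\phi=0$. Both matrices have positive diagonals, and their comparison matrices dominate the nonsingular $M$-matrix $I-|C|$. Hence (3.1) holds. □

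The next theorem describes how far the dominance assumption can be weakened.

**Theorem 3.11.** *Consider the HLCP with rational data.*

(I) *One can decide in polynomial time whether there is a matrix $X$ for which $(XA,XB)$ is a column $H_+$-pair, and find one if so. Given $X$, the HLCP is solved for any $q$ in at most $n+1$ iterations and $O(n^3)$ operations.*

(II) *Suppose that $a_{jj}\ge\sum_{i\ne j}|a_{ij}|$ and $b_{jj}\ge\sum_{i\ne j}|b_{ij}|$ for all $j$. Then one can find a solution, or decide that none exists, in strongly polynomial time.*

(III) *Fix a rational $\eta>0$. Solvability is NP-complete even if $A$ and $B$ are $H_+$-matrices with unit diagonals, and the off-diagonal moduli in each column sum to at most $1+\eta$.*

*Proof.* **Case (I).** By Lemma 3.5, after absorbing $\operatorname{diag}(v)$ into $X$, such a matrix exists exactly when the system
$$(XA)_{jj}\ge1+\sum_{i\ne j}|(XA)_{ij}|,\qquad (XB)_{jj}\ge1+\sum_{i\ne j}|(XB)_{ij}|\qquad(1\le j\le n)$$
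is feasible. With auxiliary variables for the moduli this is a linear program. A feasible $X$ is nonsingular because $XA$ is. Apply Corollary 3.10 to $(XA,XB,Xq)$.

**Case (II).** For $\varepsilon>0$, the pair $(A+\varepsilon I,B+\varepsilon I)$ satisfies (3.1) with $v=e/\varepsilon$. Let $x(\varepsilon)$ be the zero of $F(x)+\varepsilon x$. If $F(x^*)=0$, then (3.2) gives
$$\|x(\varepsilon)-x^*\|_1\le\|x^*\|_1.$$
Conversely, a finite limit of $x(\varepsilon)$ as $\varepsilon\downarrow0$ is a zero of $F$.

Run (3.6) symbolically, for all sufficiently small $\varepsilon$ at once. In each iteration the columns attaining a positive maximum are exchanged. By Cramer's rule, each quotient in (3.6) is a ratio of polynomials in $\varepsilon$ of degree at most $2n$. Their coefficients are found in strongly polynomial time by evaluating determinants and interpolating. Two quotients are compared by inspecting the lowest nonzero coefficients in the numerator and denominator of their difference.

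After at most $n+1$ iterations we have $x(\varepsilon)$ as a vector of rational functions. If it has no pole at $0$, its value there is a solution. Otherwise it is unbounded, and there is no solution.

**Case (III).** The problem is in NP, since fixing the sign pattern leaves a linear feasibility problem. Let $\alpha_1,\dots,\alpha_m,\beta$ be positive integers forming an instance of Subset Sum. Put $\theta=1+\eta/2$ and $\mu=\eta/(4\max_j\alpha_j)$. For $i=1,\dots,m+2$, introduce two indices $i,i'$ and the equations
$$z_i-r_i=\theta r_{i'}+s_i,\qquad z_{i'}-r_{i'}=-\theta z_i,$$
where
$$s_i=1-\theta^2\quad(i\le m),\qquad s_{m+1}=-s_{m+2}=\mu\Big(\sum_{j\le m}\alpha_jz_j-\beta\Big).$$
List the unprimed indices first. Then $A$ is unit lower triangular and $B$ is unit upper triangular, so both are $H_+$-matrices. The off-diagonal column sums of moduli are at most $\theta+\eta/2=1+\eta$.

Complementarity reduces each pair of equations to $z_i=(\theta^2z_i+s_i)_+$. For $i\le m$ this says that $z_i\in\{0,1\}$. For $i>m$ it is solvable exactly when $s_i\le0$. So the HLCP is solvable exactly when some subset of the $\alpha_j$ sums to $\beta$. □

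**Remark 3.12.** We compare these results with earlier ones.

- For $\phi=0$, Lemma 3.6 shows that Corollary 3.10 covers both cases of [1, Theorem 3.8]. Its class of problems is strictly larger; see Example 5.16.
- If $A$ and $B$ are $Z$-matrices, then $H=0$ and the two halves of $G$ decouple. This is the classical monotone situation. By [7], the $P$-matrices with an $n$-step vector correspond to Theorem 3.11(I) with $XA$ and $XB$ both $Z$-matrices. Example 5.17 lies outside that class.
- For $B=I$, the matrices in Theorem 3.11(I) are the transposes of the hidden positive row diagonally dominant matrices. Their recognition by linear programming is due to Morris [20]. The new part of (I) is the solution method.

## 4. Selection strategy for the nonlinear term

We make the following assumption.

**(N)** Each $\phi_i$ is a continuous function of $(z_i,r_i)$ alone. There are $\psi_i\ge0$ such that $\phi_i(t,0)$ and $\psi_it-\phi_i(0,t)$ are nondecreasing for $t\ge0$.

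The smoothness assumptions of [1, 5] imply (N), with $\operatorname{diag}(\psi_i)=\Psi_r$. Condition (N) needs neither differentiability nor an upper bound on $\partial\phi/\partial z$. Put
$$\tilde B=B-\operatorname{diag}(\psi_i),\qquad L(x)=Ax_+-\tilde Bx_-+q,\qquad\varphi_i(t)=\phi_i(t_+,t_-)-\psi_it_-.$$
Then $F=L+\varphi$, and every $\varphi_i$ is continuous and nondecreasing.

The first strategy spaces the breakpoints evenly in the *values* of $\varphi_i$.

**Method 4.13.** Let $v>0$, and let $x$ be given with $s=F(x)\ne0$.

1) Put $\sigma=\|s\|_v$ and $\eta_i=\sigma/(2nv_i)$.
2) Let $p_i$ be the piecewise linear interpolant of $\varphi_i$ at the following nodes: $x_i$, and one solution of $\varphi_i(t)=\varphi_i(x_i)+k\eta_i$ for each integer $k\ne0$ for which there is one. Continue $p_i$ as a constant beyond any extreme node. Nodes are computed only when needed.
3) Form the doubled map $G$ of $L+p$. Run Method 2.2 from $(x,-x)$ to the target $(s_+,s_-)$, and from there to the target $0$.
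4) Write the output as $(x',-x')$ and return $x'$.

Below, solving a scalar equation means finding a root of $\varphi_i(t)=\text{const}$ or reporting that there is none.

**Theorem 4.14.** *Assume (N), and let $(A,\tilde B)$ be a column $H_+$-pair. Let $v>0$ be given with $v^T\langle A\rangle\ge0$ and $v^T\langle\tilde B\rangle\ge0$. Then Method 4.13 returns $x'$ with*
$$\|F(x')\|_v\le\tfrac12\|F(x)\|_v.$$
*It uses at most $12n+2$ iterations, $O(n)$ scalar equations and evaluations, and $O(n^3)$ further operations. Repeating it gives convergence, from every starting point, to the unique solution of the HNCP.*

*Proof.* By continuity, the nodes have no finite accumulation point. Each $p_i$ is nondecreasing, so $L+p$ satisfies (2.2) with the vector of Lemma 3.5. Since $p(x)=\varphi(x)$, we have
$$G(x,-x)=(s,-s)\le(s_+,s_-),\qquad (s_+,s_-)\ge0.$$
Both runs are thus admissible, and Lemmas 3.7 and 3.8 give $L(x')+p(x')=0$. Monotonicity and continuity of $\varphi_i$ give $|p_i-\varphi_i|\le\eta_i$ everywhere. Hence $\|F(x')\|_v\le\sum_iv_i\eta_i=\sigma/2$.

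To count iterations, consider either run and let $w'\le w''$ be its endpoints. With $\hat v=(v,v)$,
$$\hat v^T\big(G(w'')-G(w')\big)=\sigma.$$
Write $G(w)=G_0(w)+(p(u),-p(l))$, where $G_0$ is the doubled map of $L$. The column description in Lemma 3.7 gives $\hat v^T(G_0(w'')-G_0(w'))\ge0$. So the increments $\delta_i\ge0$ of the $2n$ components of $(p(u),-p(l))$ satisfy $\sum_i\hat v_i\delta_i\le\sigma$.

Consecutive nodes differ in value by $\sigma/(2n\hat v_i)$. Component $i$ therefore meets at most $1+2n\hat v_i\delta_i/\sigma$ nodes, and it meets the breakpoint $0$ at most once. Summing over $i$ gives at most $6n$ arrivals, so each run has at most $6n+1$ iterations. After initialization, each arrival requires one column exchange and at most one new node. This gives the operation counts.

Finally, apply (3.2) with the vector of Lemma 3.5. It shows that successive outputs form a Cauchy sequence, and that $F$ has at most one zero. The limit is a zero by continuity. □

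One may take $v=e$ when both matrices are weakly column diagonally dominant, and $v=K^{-T}e$ under (3.3).

Under (3.3), and so under the hypotheses of [1], the scalar equations can be avoided. Substituting $r=\Omega x_-$ keeps $\varphi$ nondecreasing, so we may assume that $\Omega=I$. Put $d=K^{-1}e$. For $R>0$, let $\Pi$ be the projection onto the box $[x-\frac R2d,\,x+\frac R2d]$. The second strategy freezes $\varphi$ at the center of the box and solves
$$L(\Pi y)+\varphi(x)+y-\Pi y=0. \tag{4.1}$$
It is in the spirit of proximity scaling for separable convex optimization [21].

**Theorem 4.15.** *Assume (N). Let $A,\tilde B$ have positive diagonals and satisfy (3.3) with $\Omega=I$. If $|x-x^*|\le Rd$, then Method 2.2 solves (4.1) in at most $3n+1$ iterations, and $x'=\Pi y$ satisfies*
$$|x'-x^*|\le\tfrac12Rd.$$
*The value $R=\|F(x)\|_\infty$ is always valid. Over this class, no deterministic method using $k$ evaluations of $\varphi$ can guarantee to reduce such a bound by a factor smaller than $2^{-k}$.*

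*Proof.* The map in (4.1) is SPL with at most $3n$ breakpoints. Its $j$th partial derivative is $e_j$ or the $j$th column of $A$ or $\tilde B$. It satisfies (2.2) with a large multiple of $K^{-T}e$, so Theorem 3.9 applies.

Suppose that $t=\max_j|x_j^*-x_j'|/d_j>R/2$, and that $x_i^*-x_i'=td_i$. The opposite sign is treated symmetrically. Then $x_i'<x_i+Rd_i/2$, so $y_i\le x_i'$, and (4.1) gives
$$L_i(x')+\varphi_i(x_i)\ge0.$$
Also $x_i^*=x_i'+td_i>x_i$, so $\varphi_i(x_i^*)\ge\varphi_i(x_i)$. Finally, $L(x^*)-L(x')=E(x^*-x')$, where $E$ has a positive diagonal and $\langle E\rangle\ge K$. Hence
$$L_i(x^*)-L_i(x')\ge t(Kd)_i>0.$$
Adding these inequalities gives $F_i(x^*)>0$, a contradiction.

As in Lemma 3.5, $K|x-x^*|\le|F(x)|$. Multiplying by $K^{-1}\ge0$ justifies the stated value of $R$.

The lower bound is the usual one for bisection. Take $n=1$ and $F(x)=x+\varphi(x)$, with a zero in $(\alpha,\beta)=(0,2R)$. Declare $\varphi=-2R$ on $(-\infty,\alpha]$ and $\varphi=0$ on $[\beta,\infty)$. Answer a query inside $(\alpha,\beta)$ by moving one endpoint to it, keeping the longer part. After $k$ queries the interval has length at least $2^{1-k}R$. Each of its points is the zero for some continuous nondecreasing $\varphi$ consistent with the answers. The worst-case error is therefore at least $2^{-k}R$. □

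## 5. Examples

The examples below are worked out exactly. No timing experiments are reported. Let $S$ be the shift with $Se_j=e_{j+1}$ and $Se_n=0$.

**Example 5.16.** Let $A=2I-S-S^T$ and $B=I-S$. These are the one-dimensional diffusion and upwind convection matrices, the combination that occurs in cavitation models. The vector $v_j=(n+1)^2-j^2$ satisfies (3.1). It continues to do so if the signs of any off-diagonal entries are changed.

For $n\ge3$, condition (3.3) fails for every $\Omega$. Indeed, it would give $C_KD_K^{-1}\ge S+\frac12S^T$, and the latter matrix has spectral radius $\sqrt2\cos\frac{\pi}{n+1}\ge1$. Thus the results for column $H_+$-pairs apply, while no splitting satisfies the hypotheses of Lemma 3.6.

**Example 5.17.** Consider $x-C|x|=b$ with $n=3$ and $C=\frac23P$, where $P$ is the cyclic shift. Its column representatives are $I-C\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$.

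We claim that there is no $p\ne0$ for which all the vectors $y=(I-C\Sigma)^{-1}p$ lie in one closed orthant. Conjugation by a sign matrix permutes the matrices $C\Sigma$, so it suffices to consider $y\ge0$. The choice $\Sigma=I$ gives $e^Tp=\frac13e^Ty>0$. The choice $\Sigma=\operatorname{diag}(1,1,-1)$ gives
$$p_1-\tfrac23p_3-\tfrac49p_2=\tfrac{35}{27}y_1\ge0.$$
Adding this inequality and its two cyclic shifts gives $-\frac19e^Tp\ge0$, a contradiction.

Hence neither the associated LCP nor any of its principal pivot transforms has an $n$-step vector. Method 2.2 needs at most four iterations.

**Example 5.18.** Let $A=I-2S$, $B=I+2S$ and $q=e$, so that
$$F_1(x)=x_1+1,\qquad F_{j+1}(x)=x_{j+1}-2|x_j|+1.$$
All representatives are unit lower triangular, so this is a column $H_+$-pair.

Without doubling, Katzenelson's rule started at $x=e$ follows the path on which $x_1$ goes from $1$ to $-1$ and $x_{j+1}=2|x_j|-1$. Along it, $x_j$ changes sign $2^{j-1}$ times. No two components vanish together, since $0\mapsto-1\mapsto1\mapsto1$. That rule therefore takes $2^n$ steps.

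Method 2.2 takes at most $n+1$ steps. Table 1 shows its run for $n=2$, where this bound is attained.

**Table 1.** Method 2.2 for Example 5.18 with $n=2$.

| $k$ | $t_k$ | $l^{(k)}$ | $u^{(k)}$ | $\lambda^{(k)}$ |
|---|---|---|---|---|
| 1 | $2$ | $(-3,-3)$ | $(1,9)$ | $1/2$ |
| 2 | $1$ | $(-2,-2)$ | $(0,4)$ | $2/3$ |
| 3 | $1/3$ | $(-4/3,0)$ | $(-2/3,2)$ | $1$ |
| output | $0$ | $(-1,1)$ | $(-1,1)$ | |

## 6. Conclusions

For column $H_+$-pairs, doubling the unknowns makes a suitably relaxed modulus iteration monotone, and it then solves the HLCP in at most $n+1$ steps. Strong polynomiality extends to weak column diagonal dominance and, unless P = NP, to no fixed violation of it. For componentwise monotone nonlinear terms and a known dominance weight, the method gives a convergence factor of $1/2$ at a cost independent of the conditioning, with scalar equations counted as single operations.

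The number of linear systems still grows linearly with $n$. For large sparse problems with a small contraction factor, the usual MMS iteration therefore remains cheaper. We have not obtained a subquadratic running time, independent of the conditioning, for general sparse column $H_+$-pairs.
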